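# Removing One Constraint from an Edit State Machine of Constant Size Can Cost Almost Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained state machines (CSMs) were introduced by Boyer et al. to bring background knowledge into learned edit similarities. They differ from conditional pair-Hidden Markov Models (pair-HMMs) in that their transitions may test the input string. When such a test can be removed by adding states, how many states are needed? We study this question for inputs of bounded length over a four-letter alphabet. For every $\varepsilon>0$ and every large $N$, we build a CSM that uses only substitutions and whose only constraint asks whether the letter just read is $\mathtt a$. Its transition probabilities depend on $N$, but its number of states depends only on $\varepsilon$. On inputs of length at most $N$, it coincides with a pair-HMM. Yet every conditional pair-HMM with at most $2^{N^{1-\varepsilon}}$ states, even one using insertions and deletions, is almost perfectly distinguishable from it on some input of length $N$. The exponent is optimal up to $\varepsilon$: a substitution-only CSM that coincides with a pair-HMM on these inputs coincides with one that has $2^{O(N)}$ states.

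## 1 Introduction

Edit similarities between strings are often learned as probabilistic models that rewrite an input $X$ into an output $Y$ by substitutions, insertions and deletions [14, 17]. A conditional pair-HMM holds several matrices of edit probabilities and moves among them along a Markov chain. Boyer, Gandrillon, Habrard, Pellerin and Sebban [4] allowed these moves to depend on constraints satisfied by $X$. They showed that the resulting constrained state machines are strictly more expressive, even with a constraint on the letter just read. They also asserted, without proof, that when a regular constraint can be removed, the resulting pair-HMM has more states and more parameters to learn.

One might expect this increase to be mild. A finite-state constraint on labels or hidden paths is enforced by a product construction, at a cost that does not depend on the length of the strings [15, 16]. This construction is unavailable here, because the states of a conditional pair-HMM never see the input. Without insertions and deletions, such a machine is a local hidden variable model in the sense of Bell inequalities [10], and its state is the randomness shared between two parts of the string.

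The closest quantitative results come from quantum information. Bowles et al. [3] showed that finite shared randomness simulates projective measurements on a fixed bipartite local state, once a little noise is added. De las Cuevas and Netzer [8] studied unbounded gaps between the sizes of exact decompositions with and without positivity requirements. Many such gaps disappear when an error is allowed in an $\ell_p$ norm with $p>1$ [7]. These works do not bound the cost of hiding the input from the states, and we know of no earlier quantitative lower bound for converting CSMs into pair-HMMs.

We show that this cost can be almost the largest possible, and that approximation does not help. Over four letters, a CSM with $O_\varepsilon(1)$ states, with probabilities chosen according to $N$, can coincide with a pair-HMM up to length $N$ and still require more than $2^{N^{1-\varepsilon}}$ pair-HMM states for even a crude approximation on all inputs of that length.

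The idea is as follows. The output displays a random data string and hides a sample from the solution of a linear system attached to that string. The input chooses which of three families of equations is checked. A CSM sees this choice and only has to satisfy one family. A pair-HMM must satisfy all three. To do so, it has to share nearly as many bits as the string contains between the two halves of the string.

Several ingredients are known. We use secret sharing [18], the encoding of linear programs by three families of marginals [9], a nested variant of the tribes function [2], the small bias of inner products [6], and density-restoring partitions [11, 12]. Lower bounds for local algorithms [1] suggested that a moderately accurate solution of a sparse linear program could depend on a very large part of its data.

Section 2 fixes the notations and gives the upper bound. Section 3 builds the machines, and Section 4 studies the queries that they encode. Section 5 proves the lower bound.

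## 2 Definitions and Notations

The alphabet $\Sigma=\{\mathtt a,\mathtt c,\mathtt g,\mathtt t\}$ is identified with the field $\mathbb F_4$. The empty symbol is $\lambda$. We use the conditional models of [4].

**Definition 1** *A CSM has finitely many states, an initial distribution, and for each state $q$ an edit matrix $\delta_q\ge0$ such that*
$$\sum_{b\in\Sigma\cup\{\lambda\}}\delta_q(b|a)+\sum_{b\in\Sigma}\delta_q(b|\lambda)=1\qquad\text{for all }a\in\Sigma .$$
*In state $q$ it performs one edit operation. The law of the next state depends on $q$ and on the value of a constraint at the current input position. A pair-HMM is a CSM in which this law depends on $q$ alone. The probability $p(Y|X)$ is the total weight of the runs whose edit script turns $X$ into $Y$.*

We write $p(S|X)=\sum_{Y\in S}p(Y|X)$ for a set $S$ of strings.

**Definition 2** *A CSM is simple if it performs only substitutions and its only constraint is "is the letter just read equal to $\mathtt a$?". Two machines coincide up to length $N$ if they give the same $p(Y|X)$ for all $Y$ and all $X$ with $|X|\le N$.*

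A pair-HMM can make all its random choices before seeing the input. Put $\iota_q=\sum_b\delta_q(b|\lambda)$. In state $q$, it issues the *instruction* "insert $b$" with probability $\delta_q(b|\lambda)$. With probability $1-\iota_q$, it issues "read a letter $a$ and write $\varphi(a)$". Here the values of $\varphi:\Sigma\to\Sigma\cup\{\lambda\}$ are drawn independently with laws $\delta_q(\cdot|a)/(1-\iota_q)$.

The sequence of instructions is independent of $X$. At most one of its prefixes reads exactly $X$ and writes exactly $Y$, because every instruction increases the total number of letters read or written. Hence $p(Y|X)$ is the probability that such a prefix exists.

**Proposition 1** *Let $N\ge1$. If a CSM that performs only substitutions coincides with a pair-HMM up to length $N$, then it does so with a pair-HMM having fewer than $2^{8N+1}$ states.*

**Proof 1** Almost surely, the first $N$ instructions are reads that delete no letter. Otherwise, the first exception would give positive probability to a pair with $|X|\le N$ and $|Y|\ne|X|$. So these instructions form a random sequence of maps $\Sigma\to\Sigma$.

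Any such random sequence is realized by a pair-HMM whose states are its possible nonempty prefixes. The state $(\varphi_1,\dots,\varphi_i)$ applies $\varphi_i$ and draws $\varphi_{i+1}$ from its conditional law. States of length $N$ loop. There are at most $\sum_{i=1}^N256^i<2^{8N+1}$ states. □

## 3 A Family of Constrained State Machines

### 3.1 General Framework

Fix $k\ge1$, and put
$$K=2k,\qquad w=2^K,\qquad h=16w\,4^k(4k+1).$$
The machine will depend on a large integer $n$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $k$ but not on $n$. A quantity is *negligible* if it is $O(n^{-d})$ for every fixed $d$. Geometric variables take values in $\{0,1,\dots\}$.

We draw an ordered tree as follows, with all choices independent. Each node of depth less than $k$ has a geometric number of children, with mean $hn$. Each node of depth $k$, called a *leaf*, carries a uniform binary word whose length is geometric with mean $hn^3$. The *shape* of the tree consists of everything except the values of these bits. An *address* is a sequence of $k$ child numbers, counted from $0$.

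**Definition 3** *A data string $u=(m,L,R)$ consists of an integer $m$, where $m-2$ is geometric with mean $n$, and two trees drawn as above. The three parts are independent. We write $\nu$ for the law of $u$, and also for the law of one tree.*

As a string, $u$ begins with a *header* of $m$ letters and continues with $L$ and $R$ in preorder. Each node is one letter giving its side and depth, and each leaf is followed by its bits. An end marker $\#$ follows $u$. Since geometric laws are memoryless, a Markov chain with $O(1)$ states generates $u\#$.

Every fixed moment of $|u|$ is $n^{O(1)}$. Moreover, $|u|<n^{k+4}$ except with negligible probability. Indeed, a union bound, level by level, shows that every geometric variable is at most $\log^2n$ times its mean, except with negligible probability.

**Definition 4** *An address is sound if it leads to a leaf with at least $n^3$ bits. A tree is good if at most $n^k/(8w)$ addresses in $\{0,\dots,4n-1\}^k$ are not sound. The string $u$ is good if $n\le m\le2n$ and both trees are good.*

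Each of these addresses fails to be sound with probability at most $(4k+1)/h$. By Markov's inequality, a tree is good with probability at least $1/2$. Hence $\nu(u\text{ is good})=\Omega(1)$.

We now attach queries to $u$. An *end* is a sequence $P\in\{0,\dots,2m-1\}^K$. Its two halves are an address in $L$ and an address in $R$, and it is sound if both are. If both leaves exist, $z(P)\in\mathbb Z_m$ is the inner product of their words modulo $m$, taken over the length of the shorter word. Otherwise $z(P)$ is undefined.

**Definition 5** *A call of level $i\in\{0,\dots,K\}$ is a triple $(P,\beta,\tau)$, where $P\in\{0,\dots,2m-1\}^i$, $\beta\in\mathbb Z_m^{K-i}$, and $\tau=(\tau_\ell)_{\ell\in\{0,1\}^K}\in\mathbb Z_m^w$. A query is a call of level $0$.*

*The only candidate for a call of level $K$ is $\{P\}$. A candidate for $(P,\alpha\beta,\tau)$, with $\alpha\in\mathbb Z_m$, is the union of candidates for*
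$$(P\cdot(2j),\beta,\tau)\quad\text{and}\quad(P\cdot(2j'+1),\beta,\tau),$$
*where $0\le j,j'<m$ and $j+j'\equiv\alpha \pmod m$. The dot appends a digit.*

*A candidate is a witness if each of its ends $P'$ satisfies $z(P')=\tau_{P'\bmod2}$, where the digits of $P'$ are reduced one by one. A call is true if it has a witness. It is soundly true if it has a witness whose ends are all sound.*

Put $w_i=2^{K-i}$. A call of level $i$ has $m^{w_i-1}$ candidates, each with $w_i$ ends. A candidate for a query has one end of each parity pattern, so it is a witness for at most one $\tau$. Therefore, **for every $u$, at most a fraction $1/m\le1/2$ of the queries are true.**

### 3.2 Computation of the Queries by Clauses

We compute the true queries by Horn clauses whose arguments are numbers in $\mathbb Z_m$ and positions in $u$.

In an atom indexed by $\ell\in\{0,1\}^i$, the argument $v$ is a pair of nodes, of depth $\min(i,k)$ in $L$ and depth $\max(i-k,0)$ in $R$. We use two operations on such pairs.

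- The pair $v\cdot b$ replaces one node by its child number $b$. This node is the left one if $i<k$, and the right one otherwise.
- The pair $v^{+2}$ moves one node two siblings to the right. This node is the left one if $i\le k$, and the right one otherwise.

In a $\mathrm{Dot}$ atom, $|\ell|=K$, and each of the two positions may be a leaf or a bit of its tree. The clauses are all instances of the following rules in which every required node exists.

1. $\mathrm{Ask}(\beta,\tau)\leftarrow\mathrm{Call}_{\lambda}(\text{the two roots},\beta,\tau)$.
2. $\mathrm{Call}_\ell(v,\alpha\beta,\tau)\leftarrow\mathrm{Split}_\ell(v,0,\alpha,\beta,\tau)$, for $|\ell|<K$.
3. $\mathrm{Split}_\ell(v,j,j',\beta,\tau)\leftarrow\mathrm{Split}_\ell(v,j+1,j'-1,\beta,\tau)$.
4. $\mathrm{Split}_\ell(v,j,j',\beta,\tau)\leftarrow\mathrm{Walk}_{\ell0}(v\cdot0,j,\beta,\tau),\ \mathrm{Walk}_{\ell1}(v\cdot1,j',\beta,\tau)$.
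5. $\mathrm{Walk}_\ell(v,j,\beta,\tau)\leftarrow\mathrm{Walk}_\ell(v^{+2},j-1,\beta,\tau)$, for $j\ne0$.
6. $\mathrm{Walk}_\ell(v,0,\beta,\tau)\leftarrow\mathrm{Call}_\ell(v,\beta,\tau)$.
7. $\mathrm{Call}_\ell(v,\tau)\leftarrow\mathrm{Dot}_\ell(v,\tau)$, for $|\ell|=K$.
8. $\mathrm{Dot}_\ell((t,t'),\tau)\leftarrow\mathrm{Dot}_\ell((t+1,t'+1),\tau')$, if $u_{t+1}$ and $u_{t'+1}$ are both bits. Here $\tau'$ is obtained by subtracting their product from $\tau_\ell$.
9. $\mathrm{Dot}_\ell((t,t'),\tau)$, with empty body, if they are not both bits and $\tau_\ell=0$.

Rules 2–4 choose $j$ and $j'$, rules 5–6 find the two children, and rules 7–9 check an inner product. Thus $\mathrm{Ask}(\beta,\tau)$ is derivable exactly when the corresponding query is true.

The expected number of node pairs at level $i$ is $(hn)^i$, and an atom of that level has at most $K-i+w+1$ numerical arguments. The $\mathrm{Dot}$ atoms have $w$ numerical arguments and, on average, $(hn)^K(1+hn^3)^2$ pairs of positions. So the expected number of atoms is $O(n^{K+w+6})$. Each atom is the head of at most two clauses.

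A good string has at least $n^{K+w}$ queries. The ratio between these two counts is $O(n^6)$, and its exponent does not depend on $k$. This will give the exponent $1-\varepsilon$.

### 3.3 From Clauses to Averages

A clause with $d\le2$ body atoms receives $2d+1$ *slots*: one for its head, one for each body atom, and $d$ *spare* slots. Each $\mathrm{Ask}$ atom receives one further slot, its *query slot*. We order the slots of each atom cyclically, and write $\mathrm{next}(o)$ for the successor of $o$. For a spare slot, $\mathrm{next}(o)=o$.

**Definition 6** *The set $V(u)$ contains two elements $o^+$ and $o^-$ for each slot $o$. It has three partitions, called colours. Each class $E$ has a prescribed mean $\mu(E)$.*

- *Colour 1 has the classes $\{o^+,o^-\}$, with mean $1/2$.*
- *Colour 2 has the classes $\{o^-,\mathrm{next}(o)^+\}$, with mean $1/2$.*
- *Colour 3 has two classes for each clause. The first contains the positive elements of its head and spare slots and the negative elements of its body slots, and has mean $(d+1)/(2d+1)$. The second contains the opposite elements, and has mean $d/(2d+1)$. Finally, the positive elements of all query slots form one class, and the negative ones form another. Both have mean $1/2$.*

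**Lemma 1** *For every $u$, some $f_u:V(u)\to[0,1]$ has mean $\mu(E)$ on every class $E$. Moreover, $f_u(o^+)=1$ and $f_u(o^-)=0$ whenever $o$ is a slot of a derivable atom, or a spare slot of a clause whose body atoms are all derivable.*

**Proof 2** Give value $1$ to the derivable atoms. Give the other $\mathrm{Ask}$ atoms a common value that brings the mean over all $\mathrm{Ask}$ atoms to $1/2$. This is possible because at most half the queries are true. Give value $0$ to all remaining atoms. Each slot of an atom inherits its value.

No $\mathrm{Ask}$ atom occurs in a body. So in every clause, the quantity $\text{head}+\sum(1-\text{body})$ lies in $[1,d+1]$. Give the $d$ spare slots equal values in $[0,1]$ that raise it to $d+1$. Let $f_u(o^+)$ be the value of $o$, and put $f_u(o^-)=1-f_u(o^+)$. All prescribed means follow. □

We encode an element by a label from a fixed finite set and a fixed number of positions of $u$. The positions give the arguments of the head of its clause, or of its $\mathrm{Ask}$ atom for a query slot. Numbers are header positions, and unused positions are set to the first one. The cyclic orders above are taken to be lexicographic in this encoding.

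The *name* of a class is its least element. It is written as a string of length $|u|$ that repeats the label and marks the positions. Let $Z_c(e)$ be the name of the class of colour $c$ containing $e$. The *record* of $(u,e)$ is the four-track string $(u,Z_1(e),Z_2(e),Z_3(e))$. It determines $e$, since $Z_1$ gives the slot and $Z_3$ then gives the sign. For a query slot, the header part of $Z_1$ already determines the query.

We draw records with the law
$$\Pr(u,e)=\frac{\nu(u)}M,\qquad M=\sum_u\nu(u)|V(u)|=O(n^{K+w+6}).\tag{1}$$
Given $u$, the element $e$ is uniform. We have $M\ge1$ and $\mathbb E_\nu|V(u)|^2=n^{O(1)}$. By the Cauchy–Schwarz inequality, a set of data strings that is negligible under $\nu$ is also negligible under (1).

**Lemma 2** *A deterministic automaton with $O(1)$ states recognizes the records. Its final state gives the three prescribed means and tells whether $e$ is the negative element of a query slot. A probabilistic automaton with $O(1)$ states generates the law (1).*

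**Proof 3** We use Büchi's theorem [5]: a set of strings defined by a first-order formula over the order of positions and the letters is regular.

Cyclic successor in the header is first-order definable. So are the child and sibling steps above, because depths are bounded by $k$ and written in the letters. Consequently, the clauses, slots, cyclic orders, classes and least elements are defined by formulas that depend only on $k$. This gives the deterministic automaton.

Take its product with the chain generating $u\#$, and weight each transition by the corresponding probability in that chain. Each record then has weight $\nu(u)$. Keep only the states on accepting paths. The total weight $\mathrm{tot}(q)$ of the accepting paths from $q$ is positive, and it is finite because $M$ is finite. Multiply the weight of each transition $q\to q'$ by $\mathrm{tot}(q')/\mathrm{tot}(q)$. This is weight pushing [13]. The new weights are probabilities, and they telescope to (1). □

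### 3.4 The Machine

Odd input positions are always copied. Even positions are grouped into consecutive *columns* of constant size. A column has a *data track* and tracks $1,2,3$, each wide enough to encode one letter of the corresponding part of a record, or $\#$. Let $\omega$ generate $\mathbb F_4^*$.

We first define a process $\mathcal O$, which produces independent *blocks* of columns. For each block it proceeds as follows.

1. It draws $(u,e)$ from (1), a bit $\sigma$ of mean $f_u(e)$, and a uniform $\rho\in\mathbb F_4$. The *shares* of $\sigma$ are $\kappa_c=\sigma+\omega^c\rho$, for $c=1,2,3$.
2. The data track displays $u\#$, whatever the input.
3. In the first $|u|$ columns, every position of track $c$ has its own uniform *mask* in $\mathbb F_4$. On input $\mathtt a$, the position displays its letter of the code of $Z_c(e)$. On any other input, it displays its mask.
4. In the last column, the first position of track $c$ displays the sum of $\kappa_c$ and all masks of that track. The other positions of the track display $0$.

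Any two shares determine $\sigma$, while a single share is uniform and independent of $(u,e,\sigma)$. A track is *opened* if it receives an $\mathtt a$ in step 3.

The machine $C$ behaves like $\mathcal O$, except that it draws $\sigma$ only on reaching the last column. Let $c$ be the least opened track, with $c=1$ if there is none. Then $C$ draws $\sigma$ with mean $\mu(E)$, where $E$ is the class of colour $c$ containing $e$.

**Proposition 2** *The machine $C$ is a simple CSM with $O(1)$ states. On every input, it has the same output law as $\mathcal O$. For every $N'$, it coincides with some pair-HMM up to length $N'$.*

**Proof 4** A state of $C$ stores a state of the generator of Lemma 2, the current record letter, and the position within the column, counting odd positions. It also stores the current mask, three running sums, three flags for the opened tracks, and finally $(\sigma,\rho)$. The output letter is a function of this state and the input letter. The input affects the transitions only through the flags, and the constraint of Definition 2 suffices to update them.

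Fix the input and the start of a block, and condition on $u$. This determines the opened tracks. The final sum of an opened track contains a mask that was never displayed. That sum is therefore uniform and independent of the rest of the output.

If two or more tracks are opened, at most one share affects the output law, so the law of $\sigma$ is irrelevant. Otherwise, the output law given $(u,e,\sigma)$ depends only on $(u,Z_c(e),\sigma)$. By Lemma 1, this triple has the same law in $C$ and in $\mathcal O$. Induction over the blocks proves the second assertion.

Finally, $\mathcal O$ applies a random sequence of maps $\Sigma\to\Sigma$ that is independent of the input. The construction in Proof 1 realizes its first $N'$ maps. □

## 4 Properties of the Queries

We show that a product distribution with high entropy cannot make a query almost surely false. We then show that the equations of Definition 6 detect a soundly true query that is declared false.

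### 4.1 Queries under Product Distributions

A law on binary words of fixed lengths has *density at most $x$* if no outcome has more than $x$ times its uniform probability.

**Lemma 3** *Fix $m\in[n,2n]$, the two shapes, and a set $F$ of sound ends. Suppose that the bits of $L$ are independent of those of $R$. Suppose also that, on each side, the words used by $F$ have joint density at most $2^{|F|}$. Then every value of $(z(P))_{P\in F}$ has probability within $4^{|F|}e^{-n/4}$ of $m^{-|F|}$.*

**Proof 5** Let $\zeta=e^{2\pi\mathrm i/m}$. By Fourier inversion, it suffices to prove
$$\left|\mathbb E\,\zeta^{\sum_Pt_Pz(P)}\right|\le4^{|F|}e^{-n/4}$$
for every nonzero $(t_P)\in\mathbb Z_m^F$. Write this expectation under the uniform law, with the two densities as factors. Choose $P$ with $t=t_P\neq0$, and fix all bits except those in the inner product $z(P)$.

Every other end involves at most one of the two words of $P$. What remains has the form $\mathbb E_{a,b}\,g(a)g'(b)\zeta^{t\langle a,b\rangle}$, where $|g|,|g'|\le2^{|F|}$, and $a,b$ are uniform words of the same length, at least $n^3$. The kernel is a tensor power. Each normalized factor has operator norm
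$$\left\|\frac12\begin{pmatrix}1&1\\1&\zeta^t\end{pmatrix}\right\|=\sqrt{\frac{1+|\cos(\pi t/m)|}2}\le\cos\frac{\pi}{2m}\le e^{-1/m^2}.$$
The bound follows from $n^3/m^2\ge n/4$. □

From now on, put $D=n^k/(24w)$.

**Lemma 4** *There is a constant $\gamma\in(0,1]$ such that the following holds for large $n$. Let $m\in[n,2n]$, and let $r$ be a query. Let $g,g'$ map trees to $[0,1]$ and vanish outside the good trees. For independent $L,R$ of law $\nu$,*
$$\mathbb E\big[g(L)g'(R)\,\mathbf 1\{r\text{ is soundly true}\}\big]\ge\frac\gamma n\left(\mathbb Eg\;\mathbb Eg'-2^{1-3D}\right).$$

**Proof 6** It suffices to prove this for two fixed good shapes and then average.

First, we split $g$ into pieces by the method of [11, 12]. While the remaining function has mean greater than $2^{-3D}$, consider the law proportional to it. Choose a maximal set $I$ of leaves whose words take some value with at least $2^{|I|}$ times its uniform probability. The empty set qualifies. Remove, as one piece, the restriction of the function to that value.

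The law considered has density at most $2^{3D}$, so $|I|\le3D$. By maximality, under the normalized piece, every set $J$ of leaves disjoint from $I$ has density at most $2^{|J|}$. The procedure ends because the support shrinks.

Split $g'$ in the same way. The pairs of pieces have total mass at least $\mathbb Eg\,\mathbb Eg'-2^{1-3D}$. It remains to show that $r$ is soundly true with probability at least $\gamma/n$ under each normalized pair.

Call an address *usable* if it is sound and lies outside the set $I$ of its side. On each side, at most $n^k/(8w)+3D=n^k/(4w)$ addresses in $\{0,\dots,2m-1\}^k$ are not usable. In a uniform candidate, each of the $2w$ addresses is uniform over $m^k\ge n^k$ values. So at least half the candidates have only usable addresses. Let $W$ count the witnesses among them.

By Lemma 3, the probability that one or two given such candidates are witnesses is within a factor $2$ of its value for independent uniform $z(P)$. Thus
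$$\mathbb EW\ge\frac1{4m},\qquad\mathbb EW^2\le2U_0,$$
where $U_i$ is the second moment of the number of witnesses of a call of level $i$ when all $z(P)$ are independent and uniform.

In that model, every call has $1/m$ witnesses on average, and its $2m$ subcalls depend on disjoint sets of ends. Hence
$$U_K=\frac1m,\qquad U_i\le mU_{i+1}^2+\frac1{m^2}.$$
It follows that $mU_i\le(mU_{i+1})^2+1$, and so $U_0=O(1/m)$. Finally, $\Pr(W>0)\ge(\mathbb EW)^2/\mathbb EW^2=\Omega(1/n)$. □

### 4.2 A Certificate with Small Weights

A *line* is a set of $m$ calls of the same positive level that differ only in the last digit of $P$, with the parity of that digit fixed. Put $\Lambda=\lceil\log n\rceil$. A data string is *crowded* if it is good and some line contains at least $\Lambda$ soundly true calls.

**Lemma 5** *Crowded strings have negligible probability.*

**Proof 7** Fix $m$, the shapes, and a line of level $i$. There are at most $(m^\Lambda/\Lambda!)\,m^{\Lambda(w_i-1)}$ ways to choose $\Lambda$ of its calls and, for each, a candidate with sound ends. Each choice involves $\Lambda w_i$ distinct ends. By Lemma 3, for large $n$, all chosen candidates are witnesses with probability at most $2m^{-\Lambda w_i}$. So the line has $\Lambda$ soundly true calls with probability at most $2/\Lambda!$. This is negligible, and there are $n^{O(1)}$ lines. □

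**Lemma 6** *Let $n$ be large, and let $u$ be good and not crowded. The classes of the three colours admit weights $\theta_u(E)\in[-n,n]$ with the following property. If $\Theta_u(e)$ is the sum of the weights of the three classes containing $e$, then*
$$\Theta_u(e)\,(\sigma-f_u(e))\ge0\qquad\text{for all }e\in V(u),\ \sigma\in\{0,1\}.$$
*The left side is at least $1$ if $\sigma=1$ and $e$ is the negative element of the query slot of a soundly true query.*

**Proof 8** For each soundly true query, fix a witness with sound ends and the shortest derivation that follows it. No atom is repeated in this derivation. We assign weights for one derivation, and then add over the queries.

For each clause used, give weight $-1$ to its first class of colour 3. For each atom used, let $o$ be its head slot in the derivation. Let $o'$ be its body slot in the derivation, or its query slot if it is the $\mathrm{Ask}$ atom. In the sequence
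$$o^+,\ o^-,\ \mathrm{next}(o)^+,\ \dots,\ o'^+,\ o'^-,$$
consecutive pairs are alternately classes of colours 1 and 2. Give them weights $+1$ and $-1$ respectively. This contributes $+1$ at $o^+$ and $o'^-$, and $0$ elsewhere.

All contributions at head and body slots now cancel. There remains $-1$ at the positive spare elements of the clauses used, where $f_u=1$. There also remains $+1$ at the negative query element, where $f_u=0$. Both inequalities follow.

To bound the weights, we count the derivations that use a given atom. The parent of a call in a derivation is determined by the other subcall of that parent. That subcall is soundly true and lies in a line determined by the given call. So there are fewer than $\Lambda$ possible parents, and a $\mathrm{Call}$ atom is used by at most $\Lambda^K$ derivations.

Any other atom used determines a $\mathrm{Call}$ atom of the same derivation. This is immediate for $\mathrm{Ask}$. For $\mathrm{Split}$, add $j$ and $j'$. For $\mathrm{Walk}$, finish the walk. For $\mathrm{Dot}$, undo the subtractions.

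A class receives weight only from derivations that use one particular atom, and at most one unit from each. Thus $|\theta_u(E)|\le\Lambda^K\le n$. □

## 5 Succinctness of CSMs vs pair-HMMs

### 5.1 Five Tests

We first consider competitors that stay aligned with the input.

**Definition 7** *A full column assigns a map $\Sigma\to\Sigma$ to every position of a column. A column source is a finite Markov chain that emits a full column with each transition. The column and the next state have a joint law that depends only on the current state.*

We use five *views*. View $0$ opens no track, view $c\in\{1,2,3\}$ opens track $c$, and view $4$ opens all three. In a view, all positions of opened tracks receive $\mathtt a$, and all other even positions receive $\mathtt g$.

Fix a column source with $s\le2^{D/3}$ states. All estimates below are uniform over such sources and their initial laws. One run of the source gives an output in each view. The data track is the same in all five, so cutting after each $\#$ gives common block boundaries.

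From a block of full columns, we read strings $Z_c$ in the responses to $\mathtt a$. We read $\kappa_c$ by adding the responses to $\mathtt g$ at the mask positions and at the final sum position of track $c$. The block is a *denial of the query $r$* if two conditions hold:

- $(u,Z_1,Z_2,Z_3)$ is the record of the negative element of the query slot of $r$;
- $(\kappa_1,\kappa_2,\kappa_3)$ are shares of $\sigma=1$.

By Lemma 2, a deterministic automaton with $O(1)$ states recognizes the denials. Cut a denial just after the column containing the root of $R$. The part before the cut determines $m$, $L$ and $r$. Starting from a state $q$, the probability of a denial of $r$ with data $(m,L,R)$ is therefore
$$\sum_{q',\chi}\mathrm{Left}_{q,q',\chi,m,r}(L)\ \mathrm{Right}_{q',\chi}(R).\tag{2}$$
Here $q'$ and $\chi$ are the states of the source and of the automaton at the cut. The first factor is the probability of reaching them while displaying $m,L,r$. The second is the probability of then completing $R\#$ and accepting. Each factor has total mass at most $1$ over trees.

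For $m\in[n,2n]$, there are at most $s^2n^{O(1)}$ such factors. A tree is *heavy* if some factor exceeds $2^D\nu$ at that tree. Thus $\nu(\text{heavy})\le s^2n^{O(1)}2^{-D}$, which is negligible.

An output block is *admissible* in a view if it has positive probability under $\mathcal O$ in that view, its data string is not crowded, and neither tree is heavy. On admissible blocks with good data, we define five statistics. On all other blocks they are $0$.

- In view $c\in\{1,2,3\}$, the block reveals $u$, $Z_c$ and two shares, hence $\sigma$. Put $H_c=\theta_u(E)\sigma$, where $E$ is the class of colour $c$ named by $Z_c$.
- In view $4$, the block reveals $u$ and $e$. Put $H_4=-\Theta_u(e)f_u(e)$.
- In view $3$, put $H_5=\sigma$ if $Z_3$ names the class of negative query elements, and $H_5=0$ otherwise.

All five are bounded by $3n$ in absolute value. Let $\bar H_i$ be their means under $\mathcal O$. Under $\mathcal O$, admissibility depends only on $u$, and $\sigma$ has mean $f_u(e)$ given $(u,e)$. Together with (1) and Lemma 5, this gives
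$$\bar H_1+\bar H_2+\bar H_3+\bar H_4=0,\qquad\bar H_5\ge\Omega(1)\cdot\frac{n^{K+w}}{2M}=\Omega(n^{-6}).\tag{3}$$

**Definition 8** *A segment consists of $n^{k+24}$ consecutive columns. Its complete blocks are those that begin after one of its $\#$ columns and end at the next. An output segment passes in a view if it has at least $n^{19}$ complete blocks, all admissible, and each statistic of that view has average within $n^{-8}$ of its mean under $\mathcal O$. It nearly passes if it differs in at most $2n$ columns from a segment that passes.*

**Lemma 7** *Suppose that the input follows one view in each of the first $n$ segments. Except with negligible probability, the output of $C$ passes in all of them.*

**Proof 9** By Proposition 2, we may consider $\mathcal O$. Only polynomially many blocks meet these segments. Except with negligible probability, each has at most $n^{k+4}$ columns, is not crowded, and has no heavy tree. Each segment then has at least $n^{19}$ complete blocks, all admissible.

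If the view of a segment were continued forever, the blocks after its first $\#$ would be independent and identically distributed. By Hoeffding's inequality, the average of a statistic over the first $B$ of them deviates by more than $n^{-8}$ with probability at most $2\exp(-B/(18n^{18}))$. The sum over $B\ge n^{19}$ is negligible. □

**Lemma 8** *The probability that a segment produced by the source nearly passes in all five views is negligible.*

**Proof 10** Continue the source forever, and number its blocks after the first $\#$ of the segment. Let $I_j$ indicate that block $j$ is a denial with good data and no heavy tree. Let $I'_j$ indicate that, in addition, the denied query is soundly true. Both are $0$ if the block is never completed.

Divide the two factors in (2) by $2^D\nu$, and restrict them to good trees that are not heavy. Apply Lemma 4, multiply by $2^{2D}$, and sum over $q',\chi,m,r$. This gives
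$$\mathbb E\left[I'_j-\frac\gamma nI_j\ \Big|\ \text{the run before block }j\right]\ge-s\,n^{O(1)}2^{-D}.\tag{4}$$
The error on the right is negligible.

Suppose that the segment nearly passes in all views, and let $B$ be its number of complete blocks. Changing one column removes at most two complete blocks and creates at most two. Hence $B\ge n^{19}/2$, and all but $20n$ blocks are admissible in all five views. Over these blocks, each $H_i$ has sum $B(\bar H_i+O(n^{-8}))$.

Consider one of these blocks. View $4$ shows that its names form the record of an element $e$. View $0$ shows that the $\kappa_c$ are shares of one bit $\sigma$. This same bit is therefore decoded in views $1$, $2$ and $3$. If $u$ is good, Lemma 6 gives
$$H_1+H_2+H_3+H_4=\Theta_u(e)(\sigma-f_u(e))\ge I'_j,$$
and we also have $H_5=I_j$. If $u$ is not good, the statistics and both indicators vanish. By (3),
$$\sum_{j\le B}\left(I'_j-\frac\gamma nI_j\right)\le O(n^{-8})B-\Omega(n^{-7})B=-\Omega(n^{-7})B .$$
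For each fixed $B$, inequality (4) and Azuma's inequality bound the probability of this by $\exp(-\Omega(Bn^{-14}))$. The sum over $B\ge n^{19}/2$ is negligible. □

### 5.2 Insertions and Deletions

A pair-HMM might try to escape the tests by shifting its output. The copied positions prevent this. An odd position $t$ is *aligned* if exactly $t-1$ letters have been written before the $t$-th read.

**Lemma 9** *Fix a sequence of instructions and the even letters of $X\in\Sigma^N$. Draw the odd letters independently and uniformly. With probability at most $2^{-n}$, both of the following hold:*

- *some prefix of the instructions turns $X$ into a string $Y\in\Sigma^N$ with the same odd letters;*
- *at least $n$ odd positions are not aligned.*

**Proof 11** We encode every choice of odd letters satisfying both conditions, from left to right. At an aligned position, write the letter, using two bits. At any other odd position, write one bit telling whether the letter is deleted.

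From the preceding part of the code, a decoder knows whether the next odd position is aligned. So the codewords form a prefix-free set. After reading a codeword, the decoder also knows which instruction wrote each letter of $Y$.

Let $t$ be odd and not aligned. Then $x_t=y_t$ is either a known inserted letter, or the image under a known map of some $x_{t'}$ with $t'\ne t$. The partial map $t\mapsto t'$ is strictly increasing and has no fixed point. Its iterates therefore move in one direction and end at a known letter. Hence the codeword determines $X$.

Each codeword has at most $2\lceil N/2\rceil-n$ bits. By Kraft's inequality, at most a fraction $2^{-n}$ of the choices are encoded. □

### 5.3 The Lower Bound

**Theorem 1** *For every $\varepsilon>0$, there are $s_0$ and $N_0$ such that, for every $N\ge N_0$, some simple CSM $C$ over $\Sigma$ with at most $s_0$ states has the following properties.*

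1. *For every $N'$, it coincides up to length $N'$ with some pair-HMM.*
2. *For every pair-HMM $A$ with at most $2^{N^{1-\varepsilon}}$ states, with insertions and deletions allowed, there are $X\in\Sigma^N$ and $S\subseteq\Sigma^N$ such that*
$$p_C(S|X)\ge1-\frac1N\qquad\text{and}\qquad p_A(S|X)\le\frac1N .$$

**Proof 12** Choose $k$ with $k/(k+26)>1-\varepsilon$, and put $n=\lfloor N^{1/(k+26)}\rfloor$. Proposition 2 gives the machine $C$ and the first property. For large $N$, the first $n$ segments occupy $O(n^{k+25})<N$ positions, and $2^{N^{1-\varepsilon}}+1\le2^{D/3}$.

First, we turn $A$ into a column source. Draw an infinite sequence of independent uniform odd input letters. The $i$-th *cell* consists of the instructions from read number $2i-1$ up to, but excluding, read number $2i+1$. Let $\psi_i(x)$ be the second letter written by this cell when $x_{2i}=x$. Put $\psi_i(x)=\mathtt a$ if there is no such letter or the cell is never completed.

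Consider the states of $A$ at its odd-numbered reads, with one extra state for runs that stop reading. They form a Markov chain that emits the maps $\psi_i$. Grouping these maps into columns gives a column source with at most $2^{D/3}$ states. We use the tests associated with this source.

Second, we choose the input. Draw an independent uniform view for each of the first $n$ segments, and fill the remaining even positions with $\mathtt g$. Together with the odd letters, this defines a random $X\in\Sigma^N$. Let $S_X$ contain the strings of length $N$ that copy the odd letters of $X$ and pass in all $n$ segments. By Lemma 7, $1-p_C(S_X|X)$ is negligible for every such $X$.

Now suppose that a prefix of the instructions turns $X$ into some $Y\in S_X$. By Lemma 9, outside an event of probability at most $2^{-n}$, fewer than $n$ odd positions are not aligned. Whenever $2i-1$ and $2i+1$ are both aligned, cell $i$ writes exactly $y_{2i-1}y_{2i}$, so $y_{2i}=\psi_i(x_{2i})$. Within the $n$ segments, the output of the source thus differs from $Y$ in at most $2n$ columns. It therefore nearly passes in the chosen view of every segment.

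By Lemma 8, except with negligible probability, each segment has a view in which the source does not nearly pass. The chosen views are independent of the source, so they avoid all these failures with probability at most $(4/5)^n$.

Hence $\mathbb E_X\,p_A(S_X|X)$ is negligible, uniformly in $A$. Since $N=n^{O(1)}$, both errors are at most $1/N$ for large $N$. Fix an $X$ for which $p_A(S_X|X)$ is at most its mean, and take $S=S_X$. □

The second property remains true if the runs of $A$ are multiplied by termination probabilities, as in [14], since this only decreases $p_A$.

## 6 Conclusion

We have measured the cost of removing a regular constraint on inputs of length at most $N$. Consider the simple CSMs over four letters that coincide with a conditional pair-HMM on these inputs. Proposition 1 shows that $2^{O(N)}$ states always suffice for an exact conversion. Theorem 1 shows that more than $2^{N^{1-\varepsilon}}$ states can be necessary for an approximate one, even when the CSM has $O_\varepsilon(1)$ states and parameters. In the worst case, the saving anticipated in [4] is thus almost exponential in the length of the strings.

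The constant $s_0$ is very large, and the transition probabilities depend on $N$. It remains open whether a bounded number of CSM states can force $2^{\Omega(N)}$ states under approximation, and how large the cost can be for a single machine with fixed probabilities.
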